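# Delimiting Datalog Rewriting and Combined Query Answering for Ontology Languages Defined by Rule Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoners for lightweight ontology languages often translate the ontology into datalog. *Combined approaches* then answer a conjunctive query by evaluating it over the consequences and filtering out unsound answers. These techniques have been developed one logic at a time, and we ask whether they are available whenever reasoning is tractable. We consider languages given by finitely many *templates*, that is, existential rules whose predicate occurrences can be instantiated independently, and we count the ontology as part of the input. We prove two dichotomies. First, satisfiability in an equality-free language of this kind is decided by a fixed datalog program if and only if its least-shared proofs have bounded treewidth. In all other cases it is intractable, unless FPT = W[1]. Second, every extension of $\mathcal{EL}$ with nominals by finitely many datalog templates either has a polynomial combined approach, or makes query answering W[2]-hard in the query size. If the extension uses only concepts and roles and includes range axioms, then in the latter case even satisfiability is PSpace-hard.

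## 1 Introduction

Ontologies used in practice can contain hundreds of thousands of axioms. Much work on description logics (DLs) and existential rules therefore seeks languages in which reasoning takes polynomial time in the size of the ontology and the data, and in which conjunctive queries (CQs) can be handed to a database system. The relevant results fall into three groups.

The first group gives datalog translations for particular logics. Baader, Brandt, and Lutz (2005; 2008) identified tractable and intractable extensions of $\mathcal{EL}$. Krötzsch, Rudolph, and Hitzler (2008) translated a large tractable extension into datalog by replacing existential witnesses with auxiliary individuals. Krötzsch (2010) formalised such procedures as *materialisation calculi* and proved lower bounds on their arity.

The second group develops combined approaches, which materialise a finite structure, evaluate the query over it, and discard unsound answers. These were introduced for $\mathcal{EL}$ (Lutz, Toman, and Wolter 2009) and DL-Lite (Kontchakov et al. 2011). Our starting point is the approach of Stefanoni, Motik, and Horrocks (2013) for $\mathcal{ELHO}^r_\bot$, which adds nominals and filters answers with a recursive *fork rule*. Later work covers transitive roles (Stefanoni and Motik 2015), more expressive Horn DLs (Feier et al. 2015; Carral, Dragoste, and Krötzsch 2018), and several classes of existential rules (Gottlob, Manna, and Pieris 2014).

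The third group consists of classifications. Kurucz, Wolter, and Zakharyaschev (2010) studied which constraints on roles keep $\mathcal{EL}$ tractable, with dichotomies for restricted families of constraints. Lutz and Sabellek (2022) classified the data complexity of individual ontology-mediated queries in $\mathcal{EL}$. Barceló et al. (2019) characterised the fixed-parameter tractable classes of such queries, with the ontology included in the parameter.

None of these results says whether the techniques of the first two groups are *complete*. A language might be tractable only by an algorithm that datalog cannot express, or it might reduce to database evaluation only by some method other than materialisation and filtering. For a single fixed ontology, the first possibility does occur. Existential rules express every recursively enumerable query closed under homomorphisms (Rudolph and Thomazo 2015), and some such queries are tractable but not definable in datalog (Feder and Vardi 1998).

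We prove completeness for languages specified, as Horn DLs in normal form usually are, by a finite table of rule templates.

- **Datalog rewriting** (Theorem 1). Take any finite set of equality-free templates, of any arity and with arbitrary existential heads. Unless FPT = W[1], satisfiability is in PTime if and only if it has a materialisation calculus. Unconditionally, a calculus exists if and only if certain proofs have bounded treewidth.
- **Combined query answering** (Theorems 2 and 3). Extend $\mathcal{EL}$ with nominals by any finite set of datalog templates. If a simple saturation of the templates terminates, then there is a polynomial combined approach whose filter is the fork rule. Otherwise, CQ answering is W[2]-hard in the query size. For extensions of $\mathcal{ELHO}^r_\bot$ over concepts and roles, satisfiability is then PSpace-hard.

Thus, unless PTime = PSpace, the method of Stefanoni, Motik, and Horrocks generalises to *every* tractable extension of their logic by finitely many datalog templates over concepts and roles.

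The first result rests on a rigidity property. Every proof can be unshared until each remaining shared step is forced by a join on an existential witness, and such a proof can simulate any constraint satisfaction problem on its own graph. This lets us apply the theorem of Grohe, Schwentick, and Segoufin (2001). The link between treewidth and datalog is classical (Courcelle 1991; Feder and Vardi 1998). Our bound on the width obtainable from a calculus follows Krötzsch's idea of renaming symbols apart in a datalog proof.

Two restrictions should be kept in mind. A template may not repeat a predicate, so transitivity is covered only as an instance of role chains, and the global restrictions of OWL 2 are not modelled. Equality is covered only in the form of nominals, in Section 4. Proofs are given in the appendix.

## 2 Preliminaries

**Rules and Queries.** We fix finitely many *sorts*, each with an arity and infinitely many predicates. *Concepts* and *roles* are a unary and a binary sort. Predicates and constants are *symbols*.

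A *rule* has the form $\varphi\to\exists\vec z.\psi$, where the body $\varphi$ is a possibly empty list of atoms and the head $\psi$ is a nonempty one. Atoms contain neither function symbols nor equality. The variables $\vec z$ do not occur in $\varphi$, and all other head variables do. A *constraint* $\varphi\to\bot$ also counts as a rule. A *datalog rule* is a constraint, or a rule with one head atom and no existential variable.

A *knowledge base* (KB) is a finite set of rules under the first-order semantics; data are rules with empty bodies. A CQ is a formula $q=\exists\vec y.\psi(\vec x,\vec y)$ with $\psi$ a conjunction of atoms over the symbols of the KB. A map $\pi$ from $\vec x$ to constants is a *certain answer* if $\mathcal K\models\pi(q)$.

**Templates.** A *renaming* maps predicates to predicates of the same sort and constants to constants. It need not be injective. A *template* is a rule in which no predicate occurs twice, and its *instances* are its images under renamings. For a finite set $\Gamma$ of templates, a *$\Gamma$-KB* is a finite set of instances, each tagged with its template.

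We write $\mathcal K\to\mathcal K'$ if some renaming maps each rule of $\mathcal K$ to a rule of $\mathcal K'$ with the same tag. In that case, if $\mathcal K$ is unsatisfiable, then so is $\mathcal K'$.

**Materialisation Calculi.** Let $s_1,\dots,s_n$ be the symbols of a template $\gamma$. The database $\mathsf{db}(\mathcal K)$ contains the fact $\mathsf{Rule}_\gamma(\eta(s_1),\dots,\eta(s_n))$ for each rule $\eta(\gamma)$ of $\mathcal K$. Thus, $\mathcal K\to\mathcal K'$ holds exactly when $\mathsf{db}(\mathcal K)$ has a homomorphism into $\mathsf{db}(\mathcal K')$.

A *materialisation calculus* for $\Gamma$ is a constant-free datalog program $\Pi$ such that, for each $\Gamma$-KB $\mathcal K$, program $\Pi$ derives the nullary atom $\mathsf{goal}$ from $\mathsf{db}(\mathcal K)$ if and only if $\mathcal K$ is unsatisfiable. Then $\Pi\cup\mathsf{db}(\mathcal K)$ is a datalog rewriting of linear size with boundedly many variables per rule. Krötzsch (2010) also allows auxiliary constants for each axiom; a program can use the axiom's tuple in their place.

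**Known Results.** The treewidth of a database is that of the graph joining elements that occur in a common fact. Monadic second-order logic (MSO) may quantify over sets of elements and sets of facts. We use the following results.

- **(F1)** Let $\mathcal D$ be an MSO-definable class of databases of bounded treewidth. Then some constant-free datalog program derives $\mathsf{goal}$ from exactly those databases into which a member of $\mathcal D$ has a homomorphism. Indeed, $\mathcal D$ is generated by a hyperedge replacement grammar (Courcelle 1990), whose productions can be read as datalog rules (Courcelle 1991).
- **(F2)** Suppose that a constant-free datalog program with at most $v$ variables per rule derives $\mathsf{goal}$ from $D$. Then it derives $\mathsf{goal}$ from a database of treewidth less than $v$ that has a homomorphism into $D$ (see Feder and Vardi 1998).
- **(F3)** Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Unless FPT = W[1], binary constraint satisfaction problems (CSPs) of size $n$ with constraint graph $G\in\mathcal G$ cannot be solved in time $g(G)\cdot n^{O(1)}$ for any computable $g$ (Grohe, Schwentick, and Segoufin 2001; Grohe 2007).
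- **(F4)** Evaluating a union of CQs over a database, parameterised by the query size, is in W[1] (Papadimitriou and Yannakakis 1999). Hitting Set, parameterised by the solution size, is W[2]-hard (Downey and Fellows 1999).

## 3 Datalog Rewriting of Template Languages

Throughout this section, $\Gamma$ is an arbitrary finite set of templates. Since the predicate occurrences of a template are independent, a proof of unsatisfiability can itself be written as a $\Gamma$-KB, with one rule for each inference.

**Definition 1.** A *circuit* is a $\Gamma$-KB $C$ with exactly one constraint, called the *root*, that satisfies the following two conditions.

1. Each predicate of $C$ occurs in exactly one head atom. An occurrence of a body atom whose predicate occurs in the head of rule $g$ is a *use* of $g$.
2. Let $G(C)$ have the rules as vertices, and an edge from $h$ to $g$ for each use of $g$ in $h$. Then $G(C)$ is acyclic, and each rule is reachable from the root.

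The undirected graph $W(C)$ has a vertex $(g,t)$ for each rule $g$ and each term $t$ of $g$. Whenever a body atom $P(\vec s)$ of $h$ uses the head atom $P(\vec t)$ of $g$, it has an edge between $(h,s_i)$ and $(g,t_i)$ for each $i$. A vertex $(g,t)$ is a *source* if $t$ is a constant or an existential variable. Circuit $C$ is *valid* if two distinct sources are connected only when both carry the same constant.

Validity says that all joins succeed when each rule fires once. A rule may have several uses. This sharing is sometimes needed, because two copies of the rule would create different witnesses.

**Definition 2.** Two uses $\alpha$ and $\beta$ of a rule $g$ are *linked* if, for some existential variable $z$ of $g$, an edge of $\alpha$ and an edge of $\beta$ lead from $(g,z)$ into the same component of $W(C)-(g,z)$. A valid circuit is *tight* if any two distinct uses of the same rule are connected by a chain of links. The set $\Gamma$ has *bounded width* if the graphs $G(C)$ of its tight circuits, viewed as undirected graphs, have bounded treewidth.

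**Example 1.** Consider the rules below, for $1\le i\le n$ and $1\le j\le m$.

$$g_i:\ B_{i-1}(x)\to\exists y.\,R_i(x,y)\wedge B_i(y)\qquad\quad h_{j,i}:\ A_{j,i-1}(x)\wedge R_i(x,y)\to A_{j,i}(y)$$

Add the facts $B_0(a)$ and $A_{j,0}(a)$, and derive $\bot$ from $A_{1,n}(x),\dots,A_{m,n}(x)$ by binary conjunctions. The conjunctions link all uses of $g_n$, and the variable $x$ of $g_{i+1}$ links all uses of $g_i$. The circuit is therefore tight, and its graph has the complete bipartite graph $K_{m,n}$ as a minor. Hence, $\mathcal{EL}$ with value restrictions has unbounded width. ◇

Tight circuits suffice to witness unsatisfiability.

**Lemma 1.** Each valid circuit is unsatisfiable. For each unsatisfiable $\Gamma$-KB $\mathcal K$, there is a tight circuit $C$ with $C\to\mathcal K$.

They are also rigid: a proof that maps into a tight circuit is a copy of it, up to the choice of constants.

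**Lemma 2.** Let $C$ be a tight circuit and let $C'$ be a valid circuit. Each renaming witnessing $C'\to C$ is a bijection on rules and on predicates, and it induces an isomorphism from $G(C')$ to $G(C)$.

Now replace each rule of a tight circuit by several labelled copies. By Lemma 2, a refutation of the resulting KB chooses exactly one copy of each rule. The labels can thus encode any binary CSP on $G(C)$, so unbounded width makes reasoning hard. When the width is bounded, datalog can search through all relevant circuits. This gives our first main result.

**Theorem 1.** For a finite set $\Gamma$ of equality-free templates, consider the following statements.

(a) $\Gamma$ has bounded width.

(b) $\Gamma$ has a materialisation calculus.

(c) Satisfiability of $\Gamma$-KBs is decidable in time polynomial in the size of the KB.

Statements (a) and (b) are equivalent, and they imply (c). Unless FPT = W[1], all three are equivalent.

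The theorem also covers query answering, since $\mathcal K\models q$ holds for a Boolean CQ $q$ exactly when $\mathcal K\cup\{q\to\bot\}$ is unsatisfiable. For each $m$, we can add to $\Gamma$ the finitely many constraint templates with at most $m$ atoms. Thus, unless FPT = W[1], whenever CQs of a bounded size can be answered in polynomial time, one datalog program answers them all.

The criterion cannot be made effective at this level of generality.

**Proposition 1.** It is undecidable, given finitely many sorts and templates, whether the templates have bounded width.

## 4 Answering Conjunctive Queries

The program obtained from Theorem 1 depends on a bound on the query size. A combined approach requires more: one materialisation must serve all queries. We next determine when this is possible for extensions of $\mathcal{EL}$ with nominals.

| Type | Templates |
|---|---|
| 1 | $\to A(a)$ and $\to R(a,b)$ |
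| 2 | $A(x)\to B(x)$ and $A(x)\to\bot$ |
| 3 | $A(x)\to R(x,a)$ and $A(x)\to B(a)$ |
| 4 | $A_1(x)\wedge A_2(x)\to B(x)$ |
| 5 | $R(x,y)\wedge A(y)\to B(x)$ and $R(x,y)\to B(x)$ |
| 6 | $A(x)\to\exists y.\,R(x,y)\wedge B(y)$ |

*Table 1: The base templates $\Gamma_0$.*

Let $\Delta$ be a finite set of datalog templates, possibly over further sorts of any arity. An *$\mathcal{ELO}(\Delta)$ KB* consists of instances of $\Gamma_0\cup\Delta$ and *nominal axioms* $A(x)\to x\approx a$, where $\approx$ is equality.

Type 3 can be expressed by nominal axioms and types 2 and 6, and the top concept can be axiomatised by types 1 and 2. Hence, $\mathcal{ELHO}^r_\bot$ is obtained by letting $\Delta$ consist of role inclusion, $R(x,y)\to S(x,y)$, and range, $R(x,y)\to A(y)$.

We first eliminate equality. Let $\mathcal K^\circ$ be obtained from $\mathcal K$ by replacing each nominal axiom $A(x)\to x\approx a$ with the rules

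$$R(x,y)\wedge A(y)\to R(x,a)\qquad\text{and}\qquad B(x)\wedge A(x)\to B(a),$$

for each head $R(x,y)\wedge B(y)$ of type 6 in $\mathcal K$. Using a fresh concept, each of these is written as two instances of $\Gamma_0$.

**Lemma 3.** Each model of $\mathcal K$ expands to a model of $\mathcal K^\circ$. Conversely, suppose that $\mathcal K^\circ$ is satisfiable, and that $\mathcal K^\circ\not\models A(b)$ for each nominal axiom $A(x)\to x\approx a$ and each constant $b\ne a$. Then $\mathcal K$ is satisfiable and has the same certain answers as $\mathcal K^\circ$.

If $\mathcal K^\circ\models A(b)$ for such a constant $b$, then $\mathcal K\models b\approx a$, so we replace $b$ by $a$ everywhere and start again. This happens at most once per constant. The recorded replacements are later applied to queries and candidate answers. It therefore suffices to treat KBs without nominal axioms.

For such a KB $\mathcal K$, we Skolemise each rule of type 6 with its own function symbol $f$, obtaining $A_f(x)\to R_f(x,f(x))\wedge B_f(f(x))$. Let $I$ be the minimal Herbrand model of the result, ignoring the constraints. A term *exists* if it is a constant of $\mathcal K$ or occurs in $I$. The *depth* of a term is its number of function symbols. As usual, $\mathcal K$ is satisfiable if and only if $I$ satisfies the constraints, and then the certain answers are the answers in $I$ that consist of constants.

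Stefanoni, Motik, and Horrocks (2013) apply the fork rule to queries. We apply it to the templates as well, to find out how much of a term they can inspect.

**Definition 3.** Let $U$ be a finite directed graph in which some nodes are *named*. Let $\sim$ be the least equivalence relation on its nodes that is closed under the following rule.

> (fork) If $s\to s'$ and $t\to t'$ are edges and $s'\sim t'$, then $s\sim t$.

A class is named if it contains a named node. Graph $U$ *folds* if $U/{\sim}$ is acyclic and no named class has an incoming edge. In that case, $U/{\sim}$ is a forest.

A *match* of $U$ is a map $\mu$ from nodes to ground terms that sends named nodes to constants and such that, for each edge $s\to t$, we have $\mu(t)=f(\mu(s))$ for some $f$.

Each match is constant on the classes of $\sim$, and a graph that has a match folds.

**Definition 4.** A *pattern* of an $n$-ary sort is a finite forest with some named roots and a tuple of $n$ distinguished nodes, such that each node is an ancestor of a distinguished node. Here, each node counts as its own ancestor. Isomorphic patterns are identified.

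To *glue* patterns along a list of atoms, take one node for each term, named if the term is a constant. Then take a fresh copy of one pattern for each atom, and identify its distinguished nodes with the arguments of the atom.

A datalog template with a head atom *infers* a pattern as follows. Glue patterns of the appropriate sorts along its body, and add a named node for each further constant in the head. If the graph folds, then the inferred pattern is the part of the forest consisting of the ancestors of the head arguments.

The two *initial patterns* consist of one edge between unnamed nodes. In the initial role pattern both ends are distinguished, parent first; in the initial concept pattern only the child is. The set $\mathsf{Pat}(\Delta)$ is the closure of the initial patterns under inference by the datalog templates in $\Gamma_0\cup\Delta$.

This set depends only on the language. If it is finite, it can be computed by saturation.

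**Example 2.** Each concept pattern is a path. We write $\mathsf v_m$ and $\mathsf n_m$ for the paths with $m$ edges whose root is unnamed and named, respectively. We write $\mathsf e$ for the initial role pattern. The *pair* $(p,p')$ is the role pattern consisting of two separate paths.

For $\mathcal{ELHO}^r_\bot$, the closure consists of $\mathsf v_0$, $\mathsf v_1$, $\mathsf n_0$, $\mathsf e$, and the pairs $(p,\mathsf n_0)$ for these three paths $p$. In contrast, the value restriction $A(x)\wedge R(x,y)\to B(y)$ infers $\mathsf v_{m+1}$ from $\mathsf v_m$ and $\mathsf e$, so adding it makes the closure infinite. ◇

Assume that $\mathsf{Pat}(\Delta)$ is finite. Fix $k\ge1$ such that each tree in a pattern has height at most $k$, and height less than $k$ if its root is named. We define

$$\delta(t)=\begin{cases}t&\text{if $t$ has depth less than $k$,}\\ o_{f_1\cdots f_k}&\text{if }t=f_1(\cdots f_k(t')\cdots),\end{cases}$$

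where the $o_{f_1\cdots f_k}$ are fresh. We call the values of $\delta$ *individuals*. Since $f$ and $\delta(t)$ determine $\delta(f(t))$, we denote the latter by $f\cdot\delta(t)$. This is a depth-$k$ abstraction in the sense of Sato and Tamaki (1984). For $k=1$ it is essentially the mapping of Stefanoni, Motik, and Horrocks. The next lemma shows that it loses no information about concepts.

**Lemma 4.** Let $\mathsf{Pat}(\Delta)$ be finite, and let $t$ and $t'$ be existing terms with $\delta(t)=\delta(t')$. Then $A(t)\in I$ implies $A(t')\in I$ for each concept $A$.

The bound on heights does not give this immediately. A proof of $A(t)$ might use a sibling of $t$, whose existence depends on a part of $t$ that the pattern does not record. Nominals exclude this possibility. An edge to the sibling can be imitated by an edge to a constant, which would yield ever higher patterns.

**Definition 5.** An *entry* $(P,p,\lambda)$ consists of a predicate $P$, a pattern $p\in\mathsf{Pat}(\Delta)$ of its sort, and a labelling $\lambda$ of the nodes of $p$ by individuals.

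A *candidate* for a list of atoms $\varphi$ over a set of entries consists of

- a map $\tau$ from the terms of $\varphi$ to individuals that fixes the constants, and
- for each atom $P(\vec s)$ of $\varphi$, an entry for $P$ whose distinguished nodes are labelled by $\tau(\vec s)$.

The candidate is *accepted* if gluing its patterns along $\varphi$ gives a graph that folds and in which $\sim$-equivalent nodes have equal labels.

The *materialisation* $J(\mathcal K)$ is the least set of entries closed under the following two rules.

1. If an entry for $A_f$ labels its distinguished node by $o$, then add entries for $R_f$ and $B_f$ with the initial patterns, labelling the parent by $o$ and the child by $f\cdot o$.
2. If the body of a datalog rule of $\mathcal K$ with head predicate $P$ has an accepted candidate, then add an entry for $P$ with the inferred pattern and the inherited labels. Head constants are labelled by themselves.

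Computing the candidates for a query is an ordinary join over the tables of entries. Acceptance is a polynomial-time test that inspects only the candidate. The following theorem shows that these steps are correct.

**Theorem 2.** Let $\Delta$ be a finite set of datalog templates with $\mathsf{Pat}(\Delta)$ finite, and let $\mathcal K$ be an $\mathcal{ELO}(\Delta)$ KB without nominal axioms.

1. $J(\mathcal K)$ can be computed in time polynomial in the size of $\mathcal K$.
2. $\mathcal K$ is unsatisfiable if and only if the body of one of its constraints has an accepted candidate over $J(\mathcal K)$.
3. If $\mathcal K$ is satisfiable, then a map $\pi$ from $\vec x$ to constants is a certain answer to $\exists\vec y.\psi(\vec x,\vec y)$ if and only if $\psi$ has an accepted candidate over $J(\mathcal K)$ whose map $\tau$ extends $\pi$.

Consequently, for all $\mathcal{ELO}(\Delta)$ KBs, including those with nominal axioms, satisfiability is in PTime and CQ answering is NP-complete.

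If $\mathsf{Pat}(\Delta)$ is infinite, then the templates can inspect arbitrarily many function symbols of a term. We show in the appendix that polynomially many rules suffice to inspect $n$ symbols, which yields the lower bounds below. A *projection* is a template $P(x_1,\dots,x_n)\to A(x_i)$ with $A$ a concept.

**Theorem 3.** Let $\Delta$ be a finite set of datalog templates with $\mathsf{Pat}(\Delta)$ infinite.

1. CQ answering over $\mathcal{ELO}(\Delta)$ KBs, parameterised by the query size, is W[2]-hard.
2. If $\Gamma_0\cup\Delta$ contains the projections for all sorts and positions, then satisfiability of $\mathcal{ELO}(\Delta)$ KBs is PSpace-hard.

Say that CQ answering *reduces to database evaluation* if, for some computable $g$, each pair of a KB $\mathcal K$ and a Boolean CQ $q$ can be transformed in time $g(|q|)\cdot|\mathcal K|^{O(1)}$ into a database and a union of CQs of size at most $g(|q|)$ with the same answer. This notion is liberal, since both the database and the new query may depend on both inputs.

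**Corollary 1.** Let $\Delta$ be a finite set of datalog templates.

1. Unless W[1] = W[2], CQ answering in $\mathcal{ELO}(\Delta)$ reduces to database evaluation if and only if $\mathsf{Pat}(\Delta)$ is finite.
2. If $\Delta$ uses only concepts and roles and contains the range template, then either the combined approach of Theorem 2 applies, or satisfiability is PSpace-hard.

## 5 An Application

To illustrate the criterion, we classify all extensions of $\mathcal{ELHO}^r_\bot$ by the five features in Table 2.

| Feature | Templates |
|---|---|
| Role conjunction (C) | $R(x,y)\wedge R'(x,y)\to S(x,y)$ |
| Target test (T) | $R(x,y)\wedge A(y)\to S(x,y)$ |
| Self restriction (S) | $A(x)\to R(x,x)$ and $R(x,x)\to A(x)$ |
| Concept product (P) | $A(x)\wedge B(y)\to R(x,y)$ |
| Two-step range (R) | $R(x,y)\wedge S(y,z)\to A(z)$ |

*Table 2: Five additional features.*

A *loop* is a role pattern consisting of a path whose last node is distinguished twice. Checking each template shows that the following finite sets are closed under inference.

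- For {C, T, S}: the paths $\mathsf v_0,\mathsf v_1,\mathsf n_0$, their loops, their pairs $(p,\mathsf n_0)$, and $\mathsf e$. Conjoining $\mathsf e$ with a loop or with such a pair gives a graph that does not fold.
- For {T, S, P}: the same paths, their loops, all their pairs, and $\mathsf e$.
- For {C, R}: the paths $\mathsf v_0,\mathsf v_1,\mathsf v_2,\mathsf n_0,\mathsf n_1$, their pairs $(p,\mathsf n_0)$, and $\mathsf e$.

Theorem 2 therefore applies to all subsets of these three sets of features, with $k=1$ in the first two cases and $k=2$ in the third.

Every other combination contains {C, P}, or contains R together with one of T, S, and P. In the first case, conjoining the pair $(\mathsf v_m,\mathsf v_0)$ with $\mathsf e$ and taking the range infers $\mathsf v_{m+1}$. In the second case, each of T, S, and P turns $\mathsf v_m$, for $m\ge1$, into a role pattern whose second distinguished node has depth $m$ below an unnamed root. Feature R then infers $\mathsf v_{m+1}$. All these combinations are thus PSpace-hard.

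The projections in Theorem 3 matter. Role chains $R(x,y)\wedge R'(y,z)\to S(x,z)$ make the closure infinite. Without ranges, satisfiability nevertheless remains in PTime (Baader, Brandt, and Lutz 2005), whereas CQ answering is undecidable (Krötzsch, Rudolph, and Hitzler 2007).

## 6 Conclusion

Unless FPT = W[1], every tractable language given by finitely many equality-free templates has a materialisation calculus. Among the extensions of $\mathcal{EL}$ with nominals by finitely many datalog templates, one combined approach covers every case that reduces to database evaluation, unless W[1] = W[2]. The degrees of the polynomials depend on the language, and we make no claim about practical performance.

Several questions remain open. We do not know whether Theorem 1 extends to arbitrary rules with equality in the head, or whether its assumption can be weakened to PTime ≠ NP. We also do not know whether finiteness of $\mathsf{Pat}(\Delta)$ is decidable for templates over concepts and roles. Finally, it would be valuable to extend Section 4 to arbitrary existential templates.

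## Appendix: Additional Proofs

### Proof of Lemma 1

Rule $h$ is *above* rule $g$ if $G(C)$ has a nonempty path from $h$ to $g$. If $(h,x)$ is not a source, then $x$ occurs in the body of $h$, so $(h,x)$ has an edge to a vertex of a rule used by $h$. Repeating this step leads to a source in a rule below $h$. Validity therefore gives the following property.

> (∗) In a valid circuit, if $z$ is existential in $g$, then all other vertices in the component of $(g,z)$ are body variables of rules above $g$.

**Valid circuits are unsatisfiable.** Suppose that a valid circuit has a model. We assign an element of the model to each component of $W(C)$. A component containing a constant receives the interpretation of that constant.

We then process the rules from the bottom up. When we reach $h$, all its body terms have values. Each body atom has the same values as the head atom that it uses, so it is true. We can thus choose values for the existential variables of $h$ that make its head true. By validity, these variables lie in distinct components that have no value yet. At the root, we obtain a violated constraint.

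**Existence of a valid circuit.** If $\mathcal K$ is unsatisfiable, then some finite chase sequence, with fresh witnesses at each step, ends in the violation of a constraint. Take one copy of the applied rule for each step, and give its head atoms fresh predicates. Give each body atom the predicate of an earlier head atom that produced the matched fact. Keep the constants, and discard the rules that are unreachable from the final constraint.

Since templates do not repeat predicates, each copy is an instance of its original template. We obtain a circuit $C\to\mathcal K$. Connected vertices of $W(C)$ have the same value in the chase, so $C$ is valid.

**Making the circuit tight.** Suppose that the uses of some rule $g$ split into two nonempty sets with no link between them. Add a copy $g'$ of $g$ with the same body and fresh head predicates, and redirect the second set of uses to $g'$. This gives a circuit $C'\to C$, and $W(C')$ projects onto $W(C)$.

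Since $C$ is valid, $C'$ can fail to be valid only if $(g,z)$ and $(g',z)$ are connected for an existential variable $z$. Consider a shortest path between them. Its first and last edges belong to a use of $g$ and a use of $g'$, because $z$ occurs only in the head. None of its inner vertices projects to $(g,z)$. Its projection thus links the two sets of uses, a contradiction. Hence, $C'$ is valid.

This operation increases the number of rules. It preserves the number of directed paths from the root, counting parallel edges separately, and that number bounds the number of rules. Repeating the operation therefore ends in a tight circuit. ∎

### Proof of Lemma 2

Let $\eta$ be the renaming. If the $i$-th body atom of $h'$ uses the $j$-th head atom of $g'$, then the same holds for $\eta(h')$ and $\eta(g')$. We show, from the root downwards, that each rule of $C$ has exactly one preimage. This holds for the root, since both circuits have exactly one constraint.

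Let $g$ be another rule, and assume the claim for all rules above $g$. Each use $\alpha$ of $g$ then has exactly one counterpart in $C'$, which uses some preimage $g_\alpha$ of $g$. In particular, $g$ has a preimage. Every preimage of $g$ has a use, so it is of the form $g_\alpha$.

Suppose that $\alpha$ and $\beta$ are linked through $z$. By (∗), the connecting path in $W(C)-(g,z)$ visits only variables of rules above $g$. These rules have unique preimages, so the path lifts to $W(C')$, where it connects a neighbour of $(g_\alpha,z)$ with a neighbour of $(g_\beta,z)$. Validity of $C'$ gives $g_\alpha=g_\beta$. By tightness, all the rules $g_\alpha$ coincide.

Thus, $\eta$ is a bijection on rules that preserves uses. The predicates of a circuit correspond bijectively to its head atoms, so $\eta$ is a bijection on predicates as well. ∎

### Proof of Theorem 1

**(a) implies (b).** Let $w$ bound the treewidth of the graphs of tight circuits. Let $r$ bound the total number of atoms and terms in a template. Let $\mathcal D$ be the class of databases of treewidth less than $r(w+1)$ that encode valid circuits, up to isomorphism.

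This class is MSO-definable. Correct use of sorts and the uniqueness conditions are first-order properties. A vertex of $W(C)$ is given by a fact and one of boundedly many terms of its template, and acyclicity and connectivity are expressible in MSO. Let $\Pi$ be the program for $\mathcal D$ given by (F1). If $\Pi$ derives $\mathsf{goal}$ from $\mathsf{db}(\mathcal K)$, then $C\to\mathcal K$ for some valid circuit $C$, so $\mathcal K$ is unsatisfiable.

Conversely, let $\mathcal K$ be unsatisfiable, and take a tight circuit $C\to\mathcal K$. In each component of $W(C)$ that contains a constant, replace that constant by a fresh one specific to the component. This preserves $G(C)$, validity, and $C\to\mathcal K$.

Say that a rule *touches* each of its predicates, and each constant whose component contains one of its vertices. A rule touches at most $r$ symbols, including all those occurring in it. The rules touching a given symbol form a connected subgraph of $G(C)$. Take a tree decomposition of $G(C)$ of width at most $w$, and replace each rule in each bag by the symbols that it touches. The result is a tree decomposition of $\mathsf{db}(C)$ with bags of size at most $r(w+1)$. Hence, $\mathsf{db}(C)\in\mathcal D$, and $\Pi$ derives $\mathsf{goal}$ from $\mathsf{db}(\mathcal K)$.

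**(b) implies (a).** Let $\Pi$ be a calculus with at most $v$ variables per rule, and let $C$ be tight. By Lemma 1 and (F2), $\Pi$ derives $\mathsf{goal}$ from a database $E$ of treewidth less than $v$ with a homomorphism into $\mathsf{db}(C)$. Give each element of $E$ the sort of its image, or make it a constant if its image is one. Then $E$ encodes an unsatisfiable $\Gamma$-KB $\mathcal K\to C$.

Lemma 1 gives a valid circuit $C'\to\mathcal K$. By Lemma 2, the composite renaming into $C$ is injective on predicates, so the renaming of $C'$ into $\mathcal K$ is too. For each rule of $C'$ other than the root, the images of its head predicates form a nonempty clique in the graph of $E$. These cliques are disjoint, and two of them are adjacent whenever one rule uses the other. Thus, $G(C')$ without its root is a minor of the graph of $E$. Since $G(C')\cong G(C)$, the treewidth of $G(C)$ is at most $v$.

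**(b) implies (c).** A fixed datalog program can be evaluated in polynomial time.

**(c) implies (a), unless FPT = W[1].** Suppose that $\Gamma$ has unbounded width. The undirected graphs of its tight circuits form a recursively enumerable class $\mathcal G$ of unbounded treewidth. Given a binary CSP with domain $V$ and constraint graph $G\in\mathcal G$, find a tight circuit $C$ with graph $G$ by enumeration. The time for this step depends only on $G$.

For each predicate $P$ of $C$ and each $d\in V$, introduce a predicate $P^d$ of the same sort. Let $g$ be a rule whose body atoms use $g_1,\dots,g_m$. Consider each tuple $(d,d_1,\dots,d_m)$ over $V$ such that the CSP allows the values $(d,d_i)$ for $(g,g_i)$, for all $i$. For each such tuple, add to a KB $\mathcal K$ the copy of $g$ whose head predicates have superscript $d$ and whose $i$-th body predicate has superscript $d_i$. This is a $\Gamma$-KB with at most $|C|\cdot|V|^{r+1}$ rules.

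A solution $s$ of the CSP gives $C\to\mathcal K$, by sending each head predicate $P$ of $g$ to $P^{s(g)}$. Hence, $\mathcal K$ is unsatisfiable.

Conversely, let $\mathcal K$ be unsatisfiable, and take a valid circuit $C'\to\mathcal K$. Erasing superscripts gives $\mathcal K\to C$. By Lemma 2, each rule $g$ of $C$ has a unique preimage in $C'$, which is mapped to a copy of $g$ in $\mathcal K$. Choose a tuple $(d,d_1,\dots,d_m)$ generating this copy, and let $s(g)=d$. A body atom of $C'$ has the same predicate as the head atom that it uses, so $d_i=s(g_i)$. Thus, $s$ is a solution.

Statement (c) would therefore solve these CSPs within the time excluded by (F3). ∎

### Proof of Proposition 1

It is undecidable whether a KB $\Sigma$ without constants and constraints entails a nullary atom $H$ (Beeri and Vardi 1981). Turn each predicate of $\Sigma$, and $H$, into a sort, and turn each rule of $\Sigma$ into a template. On two new sorts, add Table 1 and the inverse-role template $R(x,y)\to S(y,x)$, and put an atom of sort $H$ into the body of the constraint template. Call the result $\Gamma$.

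The part of any $\Gamma$-KB that instantiates the templates from $\Sigma$ has a renaming into $\Sigma$. Thus, if $\Sigma\not\models H$, then no atom of sort $H$ is derivable. There are then no valid circuits, so the width is bounded. If $\Sigma\models H$, then satisfiability in $\mathcal{ELI}_\bot$ reduces to satisfiability of $\Gamma$-KBs. The former is ExpTime-hard (Baader, Brandt, and Lutz 2008), so statement (c) of Theorem 1 fails, and the width is unbounded. ∎

### Proof of Lemma 3

The replacement rules follow from the nominal axioms, and each fresh concept can be interpreted by the body that defines it. This gives the first claim.

For the second, let $I$ be the minimal Herbrand model of $\mathcal K^\circ$. Delete each non-constant term that satisfies the body of a nominal axiom, and let $I'$ be the induced substructure. It satisfies all datalog rules of $\mathcal K$, since these are universal sentences. It satisfies the nominal axioms by the assumption on constants.

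Finally, let $A_f(t)\in I'$. If $f(t)$ was retained, then it is a witness for the rule of type 6. If it was deleted because of $A(x)\to x\approx a$, then the replacement rules give $R_f(t,a)$ and $B_f(a)$, so $a$ is a witness. Thus, $I'$ is a model of $\mathcal K$. Since $I'\subseteq I$, each certain answer over $\mathcal K$ is one over $\mathcal K^\circ$. The converse follows from the first claim. ∎

### Proof of Lemma 4

We first relate patterns to proofs. The *base facts* are $R_f(s,f(s))$ and $B_f(f(s))$, for existing terms $f(s)$. Each fact in $I$ has a finite *proof tree* that derives it from base facts by the datalog rules of $\mathcal K$, including those with empty bodies.

The *rank* of an existing term $f(s)$ is the stage at which $A_f(s)$ enters $I$. The rank of a proof tree is the largest rank of a term $f(s)$ introduced by one of its base facts, or $-1$ if it has none. Following the stages, we see that $A_f(s)$ has a proof tree whose rank is smaller than the rank of $f(s)$.

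A *scheme* $T$ is a well-sorted tree of datalog templates and *base leaves*, each of which is a role leaf or a concept leaf. Its graph $U(T)$ is defined by taking the initial patterns at the base leaves and gluing at each template, without folding or discarding nodes. If $U(T)$ folds, let $F(T)$ be the forest, and let $p(T)$ be its restriction to the ancestors of the arguments of the final conclusion.

When a subscheme $T'$ is glued into a larger scheme, only its distinguished nodes are identified with other nodes. Further fork steps affect only their ancestors. The nodes of $F(T')$ outside $p(T')$ therefore affect neither folding nor the inferred pattern. It follows by induction that $\mathsf{Pat}(\Delta)$ consists of the patterns $p(T)$ for which $U(T)$ folds.

Each proof tree has a scheme $T$, and it determines a match $\mu$ of $F(T)$ into existing terms. We use the following replacement property.

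> (†) Let $\mu'$ be another match of $F(T)$ into existing terms. Suppose that it agrees with $\mu$ on the named roots and on the outermost function symbol at each non-root node. Then replacing $\mu$ by $\mu'$ gives a proof tree with the same rules.

Indeed, each rule application remains an application of the same rule, and each base fact remains a base fact for the same function symbol.

**Lemma 5.** Let $\mathsf{Pat}(\Delta)$ be finite. Let $T$ be a scheme for a concept such that $U(T)$ folds and the distinguished node $y$ lies in a tree with an unnamed root. Then each proper ancestor of $y$ in $F(T)$ has exactly one child.

*Proof.* Suppose that the $j$-th ancestor $s$ of $y$, with $j\ge1$, has several children. Let $y'$ be its child towards $y$. Let $X$ be the set of nodes of $U(T)$ with an edge into the class $y'$; these all lie in the class $s$.

If all edges leaving $X$ entered $y'$, then each fork step involving a node of $X$ would relate it to a node of $X$. The class $s$ would then equal $X$ and have just one child. Hence, some $x\in X$ also has an edge into a class $u\ne y'$. This edge comes from a role leaf, because the parent node of a concept leaf has only one edge in $U(T)$.

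Let $S$ be any scheme with pattern $\mathsf v_m$; for $m=1$, a concept leaf will do. Obtain $T'$ from $T$ by replacing each base leaf whose edge ends in the subtree of $u$ as follows.

- A concept leaf is replaced by $\to A(a)$.
- A role leaf whose edge starts in that subtree is replaced by $\to R(a,b)$.
- A role leaf whose edge starts in $s$ is replaced by $A(x)\to R(x,a)$ applied to a copy of $S$.

For each $d\ge m$, the graph $U(T')$ has a match over one constant $c$ and one function symbol $f$. To obtain it, send the named roots of $F(T)$ to $c$ and its other roots to $f^d(c)$, and apply $f$ along the edges. Then redirect the entire subtree of $u$ to $c$. This extends to the copies of $U(S)$, because the image of $s$ has depth at least $m$. Thus, $U(T')$ folds. The depth of the image of $y$ varies with $d$, so the root above $y$ in $F(T')$ is unnamed.

The identifications within the subtree of $y'$ use only edges within that subtree. These edges are unchanged, as is the edge from $x$ into $y'$. Hence, the class of $x$ is still the $j$-th ancestor of $y$, and a copy of $S$ gives it at least $m$ proper ancestors. Therefore, $p(T')=\mathsf v_{m'}$ with $m'\ge m+j$. Repeating the construction with $T'$ in place of $S$ gives infinitely many patterns, a contradiction. ∎

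We now prove Lemma 4 by induction on the rank of a proof tree for $A(t)$. Let $T$ be its scheme, $\mu$ its match, and $y$ its distinguished node. If $t$ has depth less than $k$, then $t'=t$. Otherwise, the choice of $k$ ensures that the root above $y$ is unnamed. By Lemma 5, the tree containing $y$ consists of a path of at most $k$ edges ending in $y$, followed by the subtree of $y$.

The terms $t$ and $t'$ have the same outermost $k$ function symbols. Let $\mu'$ map the path to the corresponding subterms of $t'$, all of which exist. Let it agree with $\mu$ on all other trees.

Extend $\mu'$ downwards from $y$, maintaining that its values exist and have the same $\delta$-images as those of $\mu$. Suppose that a node has the values $s$ and $s'$ under $\mu$ and $\mu'$, and that $\mu$ maps one of its children to $f(s)$. Then $A_f(s)$ has a proof tree of smaller rank, so $A_f(s')\in I$ by induction. We can thus map the child to $f(s')$. Property (†) now gives $A(t')\in I$. ∎

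### Proof of Theorem 2

Applying Lemma 4 to $A_f$ gives the following property.

> (‡) If $f(s)$ and $s'$ exist and $\delta(s)=\delta(s')$, then $f(s')$ exists and $\delta(f(s'))=\delta(f(s))$.

A proof tree for a fact with predicate $P$, with scheme $T$ and match $\mu$, *yields* the entry $(P,p(T),\lambda)$, where $\lambda$ is the restriction of $\delta\circ\mu$ to $p(T)$. We call an entry *correct* if some proof tree yields it.

**Claim 1.** Let $(P,p,\lambda)$ be correct, with distinguished nodes $\vec u$. Let $\mu'$ be any match of $p$ into existing terms with $\delta\circ\mu'=\lambda$. Then $P(\mu'(\vec u))$ has a proof tree that yields this entry and whose match extends $\mu'$.

To see this, take a proof tree yielding the entry, with scheme $T$ and match $\mu$. On the trees of $F(T)$ disjoint from $p$, let $\mu'=\mu$. On the other trees, extend $\mu'$ downwards by (‡), using the same function symbols as $\mu$. Since $\delta$ retains constants and outermost function symbols, (†) applies.

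**Claim 2.** Each homomorphism $\sigma$ from $\varphi$ into $I$, together with any proof trees for the matched facts, gives an accepted candidate over correct entries with $\tau=\delta\circ\sigma$. Each accepted candidate over correct entries arises in this way.

For the first statement, the matches of the proof trees combine into a match of the glued graph. Hence, the graph folds, and equivalent nodes have equal labels.

For the second, consider the labelled forest of an accepted candidate. Each label is the $\delta$-image of an existing term, and each named root is labelled by a constant. Each edge comes from a correct entry, so its labels are $\delta(s)$ and $\delta(f(s))$ for some existing $f(s)$. Map each root to an existing term with the given label, and extend the map downwards by (‡). This gives a match of the forest, and Claim 1 supplies the proof trees.

**The materialisation consists of the correct entries.** Rule 1 of Definition 5 preserves correctness by the definition of base facts, and rule 2 does so by Claim 2.

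Conversely, we show that the entry yielded by each proof tree belongs to $J(\mathcal K)$, by induction on the rank and then on the size of the tree. For a base fact introducing $f(s)$, the fact $A_f(s)$ has a proof tree of smaller rank, so rule 1 adds the entry. For a rule application, the entries of the premises are present by induction. They form an accepted candidate by Claim 2, so rule 2 adds the entry.

Statements 2 and 3 now follow from Claim 2, because $\delta(t)$ is a constant of $\mathcal K$ only if $t$ is that constant.

**Complexity.** There are $O(|\mathcal K|^k)$ individuals and a fixed finite set of patterns, so there are polynomially many entries. Rule bodies have bounded size, so the two closure rules have polynomially many instances. They form a ground datalog program of polynomial size, which proves statement 1.

The elimination of nominal axioms requires linearly many such materialisations. A candidate for a query can be guessed and checked in polynomial time, and NP-hardness is inherited from CQ evaluation over databases. ∎

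### Proof of Theorem 3

For a finite nonempty alphabet $\Sigma$, let $\mathcal K_\Sigma$ consist of the fact $E(c)$ and, for each $a\in\Sigma$, the rules

$$E(x)\to\exists y.\,R_a(x,y)\wedge B_a(y)\qquad\text{and}\qquad B_a(x)\to E(x).$$

Its existing terms are all terms built from $c$ and the function symbols $f_a$. All matches below are into these terms. The *letter* of a non-root node under a match is the $a$ for which its image starts with $f_a$.

**Lemma 6.** Let $\mathsf{Pat}(\Delta)$ be infinite. Given $n\ge2$ in unary, one can compute in polynomial time a pattern $p$ with distinguished tuple $\vec u$, one of whose members $u$ has depth $N\ge n$, such that the following holds.

Given $\Sigma$ and $L_1,\dots,L_N\subseteq\Sigma$, one can compute in polynomial time datalog instances of $\Gamma_0\cup\Delta$, with fresh head predicates, that define a predicate $Q$ over $\mathcal K_\Sigma$. This predicate occurs in no rule body. It holds of exactly the tuples $\mu(\vec u)$ for those matches $\mu$ of $p$ under which the ancestor of $u$ at depth $j$ has its letter in $L_j$, for all $1\le j\le N$.

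*Proof.* A pattern is determined by its sort, the depths of its distinguished nodes, the depths of their pairwise lowest common ancestors where these exist, and the choice of named roots. Since arities are bounded, there are polynomially many patterns of height less than $n$.

Saturate the initial patterns, using only premises of height less than $n$. Since $\mathsf{Pat}(\Delta)$ is infinite, some derivation contains a pattern of height at least $n$. The first such pattern in it is found by this saturation; let $p$ be any such pattern found. Its size is $O(n)$. We also obtain a list of polynomial length ending in $p$, in which each pattern is initial or inferred from earlier ones.

A *restriction* of a pattern assigns sets of allowed letters to some of its non-root nodes. For a listed pattern with a restriction, we define a set of predicates whose union contains exactly the distinguished tuples of the matches respecting the restriction.

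For an initial pattern, take the predicates $R_a$ or $B_a$ for the allowed letters $a$.

For an inferred pattern, each restricted node has an incoming edge, so it is the image of a non-root node of some premise. Pass its restriction to one such node, and treat the premises recursively. Instantiate the template with a fresh head predicate, with $c$ for all constants, and with all combinations of the predicates obtained for the premises. Since the template is fixed, this gives polynomially many rules.

An application of one of these rules gives a match of the glued graph. It thus gives a match of the inferred pattern that respects the restriction. Conversely, each such match extends to the whole folded forest: send the remaining roots to $c$, and use arbitrary letters at the remaining children. This induces matches of the premises that respect their restrictions, so one of the rules applies.

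Unrestricted patterns are treated once and shared. At each level of the recursion, the $N$ restricted nodes are distributed among the calls, so at most $N$ calls are restricted. The recursion depth is at most the length of the list. The construction is therefore polynomial. Since $p$ has height at least two, it is inferred, and we obtain a single predicate $Q$. ∎

**Statement 1.** Consider an instance of Hitting Set with sets $S_1,\dots,S_n\subseteq V$ and parameter $\ell$, where $n,\ell\ge2$. Let $\Sigma=\{1,\dots,\ell\}$. For each $i\in\Sigma$ and $v\in V$, apply Lemma 6, always with the same pattern $p$, to the sets

$$L_j=\begin{cases}\Sigma\setminus\{i\}&\text{if }j\le n\text{ and }v\notin S_j,\\ \Sigma&\text{otherwise.}\end{cases}$$

For fixed $i$, use the same predicate $Q_i$ as $Q$ for all $v$. Let $\mathcal K$ consist of $\mathcal K_\Sigma$ and all these rules, and let

$$q=\exists\vec x.\ Q_1(\vec x)\wedge\dots\wedge Q_\ell(\vec x).$$

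Suppose that $\mathcal K\models q$. The term in the position of $u$ determines the letters $a_1,\dots,a_N$ along the path to $u$. For each $i$, there is then some $v_i\in V$ such that $v_i\in S_j$ whenever $j\le n$ and $a_j=i$. Hence, $\{v_1,\dots,v_\ell\}$ is a hitting set.

Conversely, given a hitting set $\{v_1,\dots,v_\ell\}$, choose $a_j$ with $v_{a_j}\in S_j$ for each $j\le n$. Any match of $p$ with these letters satisfies all atoms of $q$. The reduction takes polynomial time, and $q$ has size $O(\ell)$.

**Statement 2.** Consider a quantified Boolean formula with $n\ge2$ variables and a matrix in conjunctive normal form. Obtain $p$ and $N$ from Lemma 6, and pad the formula to $N$ variables. Let $\Sigma=\{0,1\}$.

For each $j$ and each $b\in\Sigma$, apply the lemma with $L_j=\{b\}$ and all other sets equal to $\Sigma$. Project the resulting predicate onto the position of $u$, obtaining a concept $X_{j,b}$. On a term $f_{b_N}(\cdots f_{b_1}(c)\cdots)$, this concept holds if and only if $b_j=b$. This is so whether or not the root above $u$ is named.

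With types 2 and 4, define from these concepts a concept $T_N$ that holds of a term of depth $N$ exactly when its assignment satisfies the matrix. For $1\le j\le N$ and $b\in\Sigma$, add

$$R_b(x,y)\wedge T_j(y)\to T_{j,b}(x).$$

If variable $j$ is universal, add $T_{j,0}(x)\wedge T_{j,1}(x)\to T_{j-1}(x)$. Otherwise, add $T_{j,b}(x)\to T_{j-1}(x)$ for both values of $b$.

By downward induction on $j$, concept $T_j$ holds of a term of depth $j$ exactly when the remaining formula is true under its assignment. Thus, $T_0(c)$ is entailed if and only if the formula is true. Adding $M(c)$, $T_0(x)\wedge M(x)\to Z(x)$, and $Z(x)\to\bot$, with fresh $M$ and $Z$, reduces truth to unsatisfiability. Since PSpace is closed under complement, satisfiability is PSpace-hard. ∎

### Proof of Corollary 1

Suppose that $\mathsf{Pat}(\Delta)$ is finite. Eliminate nominal axioms and check satisfiability; for an unsatisfiable KB, output a fixed positive instance. Otherwise, store $J(\mathcal K)$ with one table for each predicate and pattern, and one column for each node.

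Consider each choice of patterns for the query atoms whose glued graph folds. The accepted candidates for this choice are described by a CQ over the tables, in which equivalent nodes share a term. The union of these CQs is the required query. If $\mathsf{Pat}(\Delta)$ is infinite, then any reduction to database evaluation gives W[1] = W[2], by Theorem 3 and (F4).

For the second statement, range is the only projection over concepts and roles that is missing from $\Gamma_0$. Theorems 2 and 3 therefore cover the two cases. ∎
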